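# Secure load-side frequency control in linearized grids: how much communication do line outage constraints need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power networks are operated so that the loss of one or a few lines overloads no other line. Distributed frequency controllers enforce the limits of the intact network only. The obstacle is that outage constraints tie every line to every other.

We study how much neighbor-to-neighbor communication these constraints require in the linearized lossless model, with network data known offline and guarantees in steady state. Call a controller $\alpha$-secure if its equilibria have nominal frequency, withstand all listed outages, and cost no more than the secure optimum with all ratings divided by $\alpha$. For outages of up to $k$ lines and any $\varepsilon>0$ we construct a globally convergent $(1+\varepsilon)$-secure controller. Its average number of signals per line depends only on $k$, $\varepsilon$, the spread of the line parameters, and how much an outage weakens the network. It does not depend on network size. For single outages with no bounds on these parameters, we find a sharp threshold at $\alpha=3$. Five signals per line achieve $\alpha=3$. Every $\alpha<3$ requires $\Omega(n/\log n)$ signals on some line of some $n$-bus networks, for controllers whose equilibrium signals satisfy a mild continuity condition.

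## I. Introduction

Primary and secondary frequency control rebalance a power network within a minute or so of a disturbance. Where the resulting power may flow is decided later, by economic dispatch. The dispatch must respect the line ratings in the intact network and after any single line outage. This is the $N-1$ criterion [7], and the $N-k$ criterion asks the same for $k$ simultaneous outages.

Mallada, Zhao and Low [1] showed that loads can restore the frequency and manage congestion in a single distributed loop. Their controller maintains *virtual flows*, exchanges a few signals per line, and converges for all gains. Later work added capacity limits, generator dynamics and lighter sensing [2]–[4]; see [5] for a recent account. Such controllers can also react after a line has failed [6]. To our knowledge, none of them ensures that the point it selects would survive the next failure. The framework of [1] admits arbitrary linear flow constraints, but it does not say what they cost to distribute.

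Work on security-constrained dispatch follows three approaches. The first *replicates* the network once per contingency [8], [9]. It is exact and distributed, but with $m$ lines it needs order $m^k$ signals per line. The second *screens* out constraints that cannot bind [10]–[12]. It is effective in practice, but we know of no bound on the communication that the remaining constraints need. The third *derates* each line by a fixed amount [13]. It needs no extra communication, but it leaves capacity unused.

*Contributions of this work:* We give upper and lower bounds on the communication needed to build outage security into distributed frequency control. Our controllers are exactly secure in steady state. Their conservatism is measured by the rating factor $\alpha$.

Theorem 5 achieves $\alpha=1+\varepsilon$ for $N-k$ security on any topology. Suppose that susceptances and ratings have bounded spread, and that no listed outage weakens the network by more than a bounded factor. Then, for fixed $k$ and $\varepsilon$, the controller exchanges $O(1)$ signals per line on average and $O(\log m)$ on the busiest line. Its total communication thus has the same order as that of [1]. The main tool is a size-independent localization inequality for electrical flows (Theorem 4).

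Theorems 8 and 9 show that neither the parameter bounds nor the slack $\varepsilon$ can simply be dropped. They concern $N-1$ security and apply to all controllers that are *regular* in the sense of Section VI. On general networks, derating achieves $\alpha=3$. Any smaller factor costs as much, up to a logarithm, as sending all data to one bus. Exact optimality needs polynomially many signals even when all lines are identical and have good detours.

Several ingredients are borrowed. The architecture is that of [1], with the augmented multiplier dynamics of [16]. The outage formula is standard [14]. The closest result we know to Theorem 4 is by Schild, Rao and Srivastava [15], who bound the average length of electrical flows in unweighted graphs by $O(\log^2 n)$. We treat only the large entries of those flows and obtain a constant, using classical ground-state and cutoff estimates. The lower bounds use the cut-and-paste argument of message-space theory and communication complexity [17], [18].

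## II. Preliminaries

For a matrix $A$ we write $A_{ST}$ for the block with rows $S$ and columns $T$, and $A^\dagger$ for the pseudoinverse. Vector inequalities are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. Lemmas are proved in the Appendix.

### A. Network Model

The network is a connected graph $(\mathcal N,\mathcal E)$ with $n$ buses and $m$ oriented lines. Parallel lines are allowed. Line $e$ has susceptance $B_e>0$, rating $\bar P_e>0$ and tail bus $o(e)$. Let $C$ be the incidence matrix, $B=\operatorname{diag}(B_e)$ and $L=CBC^T$. As in [1],

$$M\dot\omega=P^{in}-d-D\omega-CP,\qquad \dot P=BC^T\omega. \tag{1}$$

Here $\omega$ is the frequency deviation, $P^{in}$ a constant disturbance and $d$ the controllable load. The matrices $M\succeq0$ and $D\succ0$ are diagonal, with $M_i=0$ at load buses. The line flows $P$ lie in the space $\mathcal K=\{BC^T\theta:\theta\in\mathbb R^n\}$.

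### B. Operational Constraints

A *contingency list* $\mathcal F$ is a family of sets of at most $k$ lines, where $k\ge1$. It is closed under taking subsets, and none of its sets disconnects the network. The $N-1$ list consists of $\emptyset$ and all single lines that are not bridges.

For $P\in\mathcal K$, let $P^F$ be the flow that the same injections produce after the lines $F$ are removed. The secure set is

$$\mathcal S=\{P\in\mathcal K:\ |P^F|\le\bar P\ \text{ for all }F\in\mathcal F\}.$$

We use two standard facts. First, the outage of $f$ adds to the other flows a transfer of $P_f$ from the tail of $f$ to its head. Thus $P^{\{f\}}_e=P_e+K_{ef}P_f$ for constants $K_{ef}$. Second, a unit transfer is an acyclic flow, so it puts at most one unit on any line.

Two parameters describe a network and its list.

- The *spread* $h\ge1$ is the largest ratio of two susceptances or of two ratings.
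- The *weakening factor* $\gamma\ge1$ is the least number with $L\preceq\gamma L^F$ for all $F\in\mathcal F$, where $L^F$ is the Laplacian without $F$.

Neither needs to grow with the network. Suppose that in every listed outage each failed line has a surviving detour whose reactance is at most $R$ times its own. Cauchy–Schwarz along the detours then gives $\gamma\le1+kR$.

## III. Secure load-side control

**Assumption 1 (Cost function).** Each $c_i$ is strongly convex and twice continuously differentiable on an open interval, and tends to $+\infty$ at any finite endpoint.

This is the cost assumption of [1]. It makes $(c_i')^{-1}$ Lipschitz and strictly increasing on $\mathbb R$. For a polyhedron $\mathcal R\subseteq\mathcal K$ we consider the following problem.

**Problem 1 (OLC over $\mathcal R$).**
$$\underset{d,P}{\text{minimize}}\ \sum_i c_i(d_i)\quad\text{subject to}\quad P^{in}-d=CP,\quad P\in\mathcal R.$$

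A *distributed controller* gives each bus an internal state and lets it send real-valued *signals* along its lines. The state derivative, load and outgoing signals of bus $i$ are functions of its state, $P_i^{in}$, $\omega_i$, the flows on its lines and its incoming signals. These functions may be designed offline from all network and cost data. As in [1], a bus can obtain $P_i^{in}$ from (1) if it knows $M_i$ and $D_i$.

**Definition 1.** Let $\alpha\ge1$. A controller is *$\alpha$-secure* if the following holds whenever OLC over $\mathcal S/\alpha$ is feasible. The closed loop has an equilibrium, and every equilibrium has $\omega=0$, $P\in\mathcal S$, and cost at most the optimum of OLC over $\mathcal S/\alpha$.

A 1-secure controller therefore solves the security-constrained problem exactly.

### A. Virtual Flows Reformulation

Let $\mathcal R$ be given by finitely many interval constraints on linear functions of $P$, each assigned to a *host* bus. For every line $f$ choose a tree $T_f$ in the network. It must contain $o(f)$ and the hosts of all constraints that involve $P_f$.

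Each bus $i$ keeps a virtual phase $\phi_i$. For each tree $T_f$ through it, the bus also keeps a copy $y_{f,i}$ of the virtual flow on $f$. We impose

$$y_{f,o(f)}=(BC^T\phi)_f,\qquad y_{f,i}=y_{f,j}\quad(ij\in T_f), \tag{2}$$

and write each constraint of $\mathcal R$ in terms of the copies at its host. Each equation in (2) is hosted at the tail of the line it refers to, namely $f$ or $ij$. With $x=(\phi,y)$, all these conditions read $Ax\in\mathcal Z$ for a box $\mathcal Z$.

### B. Distributed Secure Load-side Control

Let $\zeta,X,Y$ be positive diagonal gains. The controller is

$$\begin{aligned}
d_i&=(c_i')^{-1}(\lambda_i+\omega_i), & \dot\lambda&=\zeta\,(P^{in}-d-L\phi),\\
r&=Ax-\operatorname{proj}_{\mathcal Z}(Ax+\rho), & \dot\rho&=Yr,\\
\mu&=\rho+r, & \dot x&=X\big((L\lambda,0)-A^T\mu\big).
\end{aligned} \tag{3}$$

Each host computes its own entries of $r$, $\rho$ and $\mu$. A line $g=ij$ carries $\phi_i,\phi_j,\lambda_i,\lambda_j$ and the multiplier of the first equation in (2) for $g$. For every tree that uses it, it also carries one copy and one multiplier. The number of signals on $g$ is therefore

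$$5+2\,|\{f: g\in T_f\}|. \tag{4}$$

## IV. Optimality and Convergence

**Theorem 1 (Global convergence).** Suppose that Assumption 1 holds and OLC over $\mathcal R$ is feasible. For all positive gains, every trajectory of (1) and (3) with $P(0)\in\mathcal K$ converges to an equilibrium. Every equilibrium is stable, has $\omega=0$, and solves OLC over $\mathcal R$. In particular, (3) is $\alpha$-secure if

$$\mathcal S/\alpha\subseteq\mathcal R\subseteq\mathcal S. \tag{5}$$

*Proof.* At a load bus, $D_i\omega_i+(c_i')^{-1}(\lambda_i+\omega_i)$ is strongly increasing in $\omega_i$. Hence (1) determines $\omega_i$ as a Lipschitz function of the state, and the closed loop is a Lipschitz differential equation.

At an equilibrium, $\dot P=0$ makes $\omega$ uniform. Summing (1) and $\dot\lambda=0$ over the buses then gives $\omega=0$. So $CP=L\phi$, that is, $P=BC^T\phi$. The remaining equilibrium conditions are

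$$c'(d)=\lambda,\quad P^{in}-d=L\phi,\quad A^T\rho=(L\lambda,0),\quad Ax\in\mathcal Z,\quad\rho\in N_{\mathcal Z}(Ax),$$

where $N_{\mathcal Z}$ is the normal cone. These are the KKT conditions of the reformulated problem. They have a solution, because the minimum is attained and the constraints are polyhedral.

Fix any equilibrium, mark deviations from it by tildes, and set

$$2U=\omega^TM\omega+\tilde P^TB^{-1}\tilde P+\tilde\lambda^T\zeta^{-1}\tilde\lambda+\tilde x^TX^{-1}\tilde x+\tilde\rho^TY^{-1}\tilde\rho.$$

Let $v=Ax-r$, so that $\mu\in N_{\mathcal Z}(v)$. Using $A\tilde x=\tilde v+r$ and $\tilde\rho=\tilde\mu-r$, we get

$$\dot U=-\omega^TD\omega-(\tilde\lambda+\omega)^T\tilde d-\tilde v^T\tilde\mu-\|r\|^2.$$

Each term is nonpositive by monotonicity. So the equilibrium is stable and trajectories are bounded.

On a bounded invariant set with $\dot U=0$ we have $\omega=0$, $\tilde\lambda=0$ and $r=0$. Then $P$, $\rho$ and $\dot x$ are constant, and boundedness forces $\dot x=0$. By LaSalle's principle every limit point is an equilibrium. Centering $U$ at a limit point shows that the whole trajectory converges to it. ∎

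It remains to find a set $\mathcal R$ that satisfies (5) and whose trees overlap little.

## V. Security with bounded communication

Let $a_e$ be column $e$ of $CB^{1/2}$, and define

$$\Pi_{ef}=a_e^TL^\dagger a_f,\qquad Q=I-\Pi.$$

Both matrices are orthogonal projections.

**Lemma 2 (Outage formula).** For nonempty $F\in\mathcal F$ we have $Q_{FF}\succeq I/\gamma$. If $P\in\mathcal K$ and $z=B^{-1/2}P$, then

$$B^{-1/2}P^F=z-Q_{\mathcal EF}Q_{FF}^{-1}z_F.$$

Given $0<\eta\le1/2$, call two distinct lines *coupled* if $|\Pi_{ef}|>\eta$. Since $\sum_{f\ne e}\Pi_{ef}^2=\Pi_{ee}-\Pi_{ee}^2\le1/4$,

$$\text{each line is coupled to at most }\eta^{-2}/4\text{ others.} \tag{6}$$

Call a pair $(e,F)$ with $F\in\mathcal F$ and $e\notin F$ *retained* if $F\cup\{e\}$ is connected under the coupling relation. In particular, every pair $(e,\emptyset)$ is retained.

**Lemma 3 (Retained constraints suffice).** Let $0<\varepsilon\le1$, $\Lambda=4(k\gamma h)^3/\varepsilon^2$ and $\eta=\Lambda^{-1/2}$. Each line $e$ belongs to at most $\Lambda^{2k}$ retained pairs $(e,F)$. The set

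$$\mathcal R=\{P\in\mathcal K:\ |P_e^F|\le\bar P_e/(1+\varepsilon)\ \text{ for all retained }(e,F)\}$$

satisfies (5) with $\alpha=1+\varepsilon$.

Having few constraints does not by itself make them cheap to distribute. Coupled lines can be arbitrarily far apart, and the routes between them might all share a few lines. The next theorem controls these routes.

**Theorem 4 (Localization of coupled pairs).** Consider any connected network whose susceptances differ by a factor of at most $h$, and let $0<\eta\le1/2$. For all line lengths $\ell\ge0$,

$$\sum_{\{e,f\}\text{ coupled}}\operatorname{dist}_\ell\big(o(e),o(f)\big)\ \le\ 1600\,h^{3/4}\eta^{-7}\sum_{g\in\mathcal E}\ell_g.$$

*Proof.* Rescaling $B$ leaves $\Pi$ unchanged, so assume $1\le B_g\le h$. Write $\Delta_g\varphi=\varphi_i-\varphi_j$ for $g=ij$. Products of bus vectors are entrywise.

We compare the network with one that has shunts $q\ge0$, $q\ne0$, from the buses to ground. Set

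$$L_q=L+\operatorname{diag}(q),\qquad\Pi^q_{ef}=a_e^TL_q^{-1}a_f,\qquad E(s)=\Pi-\Pi^{sq}\quad(0<s\le1).$$

The formula $a^TL_q^{-1}a=\max_\varphi(2a^T\varphi-\varphi^TL_q\varphi)$ also holds for $L$ and $L^\dagger$ when the entries of $a$ sum to zero. It shows that $E(s)\succeq0$ and that $E(s)\to0$ as $s\to0$.

The argument has three steps.

- **Step 1:** Shunts disturb few lines.
- **Step 2:** Suitable shunts decouple all distant pairs.
- **Step 3:** Hence few coupled pairs are distant.

**Proof of step 1:** We show that

$$\sum_eE_{ee}(1)^2\le32\sum_iq_i^{3/4}. \tag{7}$$

Fix $s$ and let $\Gamma=L_{sq}^{-1}$. The maximum principle gives $0\le\Gamma_{iu}\le\Gamma_{uu}$. The currents that leave a unit source at $u$ are nonnegative and sum to one. Hence $sq_u\Gamma_{uu}\le1$, and $\Gamma_{uu}-\Gamma_{vu}\le1$ for every neighbor $v$ of $u$.

Let $u$ be either end of a line $e$, and $v$ the other end. Put $p=\Gamma_{\cdot u}/\Gamma_{uu}$, and let $\varphi$ solve $L\varphi=a_e$ with $\varphi_u=0$. Expanding both sides verifies the identity

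$$(\varphi p)^TL_{sq}(\varphi p)=\sum_{g=ij}B_gp_ip_j(\Delta_g\varphi)^2+\sum_i\varphi_i^2p_i(L_{sq}p)_i.$$

The last sum vanishes, because $L_{sq}p$ is supported at $u$. The first sum is at most $\varphi^TL\varphi=\Pi_{ee}$. Also $a_e^T(\varphi p)=p_v\Pi_{ee}$. Testing the variational formula with $\varphi p$ gives $\Pi^{sq}_{ee}\ge(2p_v-1)\Pi_{ee}$. Therefore

$$E_{ee}\le2(1-p_v)\le2/\Gamma_{uu}.$$

Together with $E_{ee}\le1$, this yields $E_{ee}\le3/(1+\Gamma_{ui})$ for every bus $i$.

Now fix $i$ with $q_i>0$ and let $\psi=\Gamma_{\cdot i}$. For each line, take $u$ to be the end where $\psi$ is larger. Then

$$\sum_eE_{ee}B_e(\Delta_e\psi)^2\le3\sum_eB_e\,\Delta_e\psi\,\Delta_e\ln(1+\psi)=3\ln(1+\psi)^TL\psi\le3\ln\Big(1+\frac1{sq_i}\Big).$$

The last inequality holds because $L\psi$ is the unit vector at $i$ minus $sq\psi\ge0$, and $\psi_i\le1/(sq_i)$.

Finally, $\frac{d}{ds}E_{ee}=\sum_iq_iB_e(\Delta_e\Gamma_{\cdot i})^2$ and $\ln(1+t)\le4t^{1/4}$. So

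$$\frac d{ds}\sum_eE_{ee}^2\le24\,s^{-1/4}\sum_iq_i^{3/4}.$$

Integrating over $(0,1]$ gives (7).

**Proof of step 2:** Let $\ell\neq0$ and choose $q_i=16\eta^{-4}\sum_{g\ni i}B_g\ell_g^2$. The *separation* of two lines is the least $\ell$-distance between an end of one and an end of the other. We show that $|\Pi^q_{ef}|\le\eta/2$ whenever the separation is at least 1.

Let $\varphi=L_q^{-1}a_e$, so that $\varphi^TL_q\varphi\le1$. Let $\chi_i$ be the distance from $i$ to the nearer end of $e$, truncated at 1. Then $\chi=0$ at the ends of $e$, $\chi=1$ at the ends of $f$, and $|\Delta_g\chi|\le\ell_g$. In particular, $(\chi\varphi)^TL_q\varphi=(\chi\varphi)^Ta_e=0$.

With bars denoting averages over the two ends of a line, $\Delta_g(\chi\varphi)=\bar\chi_g\Delta_g\varphi+\bar\varphi_g\Delta_g\chi$. Dropping the nonnegative shunt term and applying Cauchy–Schwarz,

$$(\Pi^q_{ef})^2\le\sum_gB_g\bar\chi_g(\Delta_g\varphi)^2\le\sum_gB_g\ell_g|\bar\varphi_g||\Delta_g\varphi|\le\Big(\frac{\eta^4}{32}\sum_iq_i\varphi_i^2\Big)^{1/2}\le\frac{\eta^2}4.$$

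**Proof of step 3:** A coupled pair with separation at least 1 has $|E_{ef}(1)|>\eta/2$. Since $E(1)\succeq0$, one of its two diagonal entries exceeds $\eta/2$. By (7) and the subadditivity of $t^{3/4}$, at most $2048\,h^{3/4}\eta^{-5}\sum_g\ell_g^{3/2}$ lines have such a diagonal entry. By (6), the number of these pairs is at most $512\,h^{3/4}\eta^{-7}\sum_g\ell_g^{3/2}$.

Apply this count to the lengths $\min(\ell_g/\tau,1)$. The number of coupled pairs with $\ell$-separation at least $\tau$ is then at most

$$512\,h^{3/4}\eta^{-7}\sum_g\min(\ell_g/\tau,1)^{3/2}.$$

The summand for $g$ integrates over $\tau>0$ to $3\ell_g$. So the separations sum to at most $1536\,h^{3/4}\eta^{-7}\sum_g\ell_g$. Passing from separations to distances between tails adds at most $\ell_e+\ell_f$ per pair. By (6), this adds at most $\frac14\eta^{-2}\sum_g\ell_g$ in total. ∎

**Theorem 5 (Scalable $N-k$ security).** Suppose that Assumption 1 holds. Consider any network and contingency list with parameters $k,\gamma,h$. Let $0<\varepsilon\le1$ and $\Lambda=4(k\gamma h)^3/\varepsilon^2$. There is a $(1+\varepsilon)$-secure controller of the form (3), convergent as in Theorem 1, that exchanges

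- $O(\Lambda^{k+3})$ signals per line on average, and
- $O(\Lambda^{k+3}+\Lambda^{k-1}\log m)$ signals on every line.

The implied constants are absolute.

*Proof.* Take $\mathcal R$ from Lemma 3, and host the constraint $(e,F)$ at $o(e)$. By Lemma 2 it involves only $P_e$ and $P_F$. So $T_f$ needs to reach only the tails of lines within $k$ coupling steps of $f$.

We first choose one path between the tails of each coupled pair. The load of a line is the number of chosen paths through it. By the minimax theorem, the smallest achievable maximum expected load equals the maximum of $\sum\operatorname{dist}_\ell(o(e),o(f))$ over lengths with $\sum_g\ell_g=1$. By Theorem 4, this is at most $\bar\mu:=1600\Lambda^4$.

Sample the paths independently from optimal distributions. With probability at least $1/2$, the total load is at most $2\bar\mu m$. By the Chernoff bound, a given line has load at least $t$ with probability at most $2^{-t}$ when $t\ge6\bar\mu$. Hence some outcome has average load at most $2\bar\mu$ and maximum load at most $6\bar\mu+\log_2(4m)$.

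Consider the paths of all coupled pairs that have a member within $k-1$ coupling steps of $f$. Together with $o(f)$ they form a connected subgraph that contains all the required hosts. Let $T_f$ be a spanning tree of it. By (6), each path is used for at most $2\Lambda^{k-1}$ lines $f$. The signal counts now follow from (4), and Theorem 1 gives the rest. ∎

## VI. Limits of scalable security

This section concerns the $N-1$ list. The lower bounds use the costs $c_i(d_i)=d_i^2/2$, for which OLC over $\mathcal S/\alpha$ is always feasible.

One real number can encode any amount of data, so counting signals needs a regularity condition. Call a controller *regular* if, on each compact set of disturbances, one can assign to every $P^{in}$ a nonempty convex set of equilibrium signal vectors so that the assignment has a compact graph.

This holds whenever some choice of equilibrium signals depends continuously on $P^{in}$. It also holds for our controllers with these costs. Their equilibria are KKT points, which form convex sets with a closed graph. One can stay in a fixed ball by normalizing $\phi$ and taking multipliers supported on linearly independent rows of $A$.

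Split the buses into sides A and B, joined by lines that we call *ties*. Let $\theta(\xi)$, for $\xi\in[-1,1]^N$, be an affine family of phase vectors that vanish at both ends of every tie. Let $P(\xi,\xi')$ be the flow of the phases that equal $\theta(\xi)$ on A and $\theta(\xi')$ on B.

**Lemma 6 (Splicing).** Suppose that

1. $P(\xi,\xi)\in\mathcal S/\alpha$ for all $\xi$, and
2. $P(\xi,\xi')\notin\mathcal S$ whenever $\xi_j=1$ and $\xi'_j=-1$ for some $j$.

Then every regular $\alpha$-secure controller exchanges at least $N$ signals over the ties. For any $\alpha$-secure controller, regular or not, the equilibrium signals on the ties take at least $2^N$ joint values.

We need a network in which $N$ nearly independent outage interactions pass through few ties. Fix $0<\delta<1$ and $N\ge2$, and set

$$w=\lceil4\delta^{-2}\ln N\rceil,\qquad H=\lceil12Nw/\delta\rceil.$$

By Hoeffding's inequality and a union bound, there are $\sigma_1,\dots,\sigma_N\in\{\pm1\}^w$ with $|\sigma_j^T\sigma_l|\le\delta w$ for $j\ne l$. The *core network* has the following parts.

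- Each side has $2w$ hubs $(t,\pm)$, for $t=1,\dots,w$. Matching hubs on the two sides are joined by ties of susceptance $H$.
- Each hub of A is joined to a root bus in A by a line of susceptance $H$.
- Each side has $N$ cells. Cell $j$ has terminals $u_j$ and $v_j$. For every $t$, lines of susceptance 1 join $u_j$ to the hub $(t,\sigma_{jt})$ and $v_j$ to the hub $(t,-\sigma_{jt})$ of its side.
- The terminals of each cell are joined by a *branch*. This is a two-terminal network of equivalent susceptance $b\le1$, the same for all cells.

**Lemma 7 (Transfer through the core).** Remove the branch of cell $j$ on one side, and transfer one unit from $u_j$ to $v_j$. The phase difference between these buses is at most $2/w+4/H$. The flow from $u_l$ to $v_l$ through any remaining branch $l$ of side B differs by at most $\kappa\delta$ from

$$\kappa\,\nu\,\frac{\sigma_j^T\sigma_l}{w},\qquad\kappa=\frac{2b}{(w+2b)H}.$$

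Here $\nu=1$ if cell $j$ lies in A, and $\nu=2$ if it lies in B.

**Theorem 8 (The threshold is 3).** Consider the $N-1$ list.

(a) Under Assumption 1, every network has a 3-secure controller with five signals per line. It also has a 1-secure controller with at most $2n+3$ signals per line. Both converge as in Theorem 1.

(b) For every $1\le\alpha<3$ there are $c_\alpha>0$ and arbitrarily large networks, with quadratic costs, on which every regular $\alpha$-secure controller exchanges at least $c_\alpha n/\log n$ signals on some line.

*Proof.* (a) For a listed line $f$, let $R_f$ be the minimum of $\bar P_f$ and the numbers $2\bar P_e/|K_{ef}|$ with $e\ne f$ and $K_{ef}\ne0$. For a bridge, let $R_f=\bar P_f$. Put $\mathcal R=\{P\in\mathcal K:|P|\le R/3\}$.

If $P\in\mathcal S$, then $|K_{ef}P_f|=|P_e^{\{f\}}-P_e|\le2\bar P_e$, so $|P|\le R$. If $P\in\mathcal R$, then $|P_e^{\{f\}}|\le\bar P_e/3+2\bar P_e/3$. Thus (5) holds with $\alpha=3$. Each constraint involves one line, so every $T_f$ can be a single bus.

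For $\alpha=1$ take $\mathcal R=\mathcal S$. Express all constraints through the flows on the $n-1$ lines of a spanning tree, and host them at one bus. Then (4) is at most $5+2(n-1)$.

(b) Choose $\delta$ so that $3-2\delta>\alpha(1+4\delta)$. In the core network, let each branch be two lines in series. A *key line* of susceptance 1 runs from $u_j$ to a middle bus, and a *weak line* of susceptance $\delta$ runs from there to $v_j$. Denote the key lines by $f_j$ on side A and $e_j$ on side B. The lines $e_j$ have rating 1, and all other lines have rating $4/\kappa$.

Let $\theta(\xi)$ vanish except at the middle buses, where it is chosen to give

$$P_{f_j}=2\xi_j/\kappa,\qquad P_{e_j}=-\xi_j.$$

Each weak line carries $\delta$ times the flow of its key line, in magnitude. All other lines carry nothing, so their outages have no effect. No flow exceeds $2/\kappa$, so none exceeds $4/\kappa$ after an outage. By Lemma 7, the flow on $e_l$ is bounded as follows.

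| Failed line | Bound on the magnitude of the flow on $e_l$ |
|---|---|
| $f_l$ | $\lvert-\xi_l+2\xi_l\rvert+2\delta\le1+2\delta$ |
| $f_j$ with $j\ne l$ | $1+4\delta$ |
| a weak line of A | $1+2\delta(1+\delta)$ |
| a line in another branch of B | $1+3\delta\kappa$ |
| the weak line next to $e_l$ | $1+\delta$ |

Hence $P(\xi,\xi)\in(1+4\delta)\mathcal S$. On the other hand, let $\xi_j=1$ and $\xi_j'=-1$. In $P(\xi,\xi')$, the outage of $f_j$ raises the flow on $e_j$ from 1 to at least $3-2\delta$.

After dividing all phases by $\alpha(1+4\delta)$, Lemma 6 applies. Some tie therefore carries at least $N/(2w)$ signals. Since $n=6N+4w+1$ and $w=O(\log N)$ for fixed $\alpha$, the claim follows. ∎

In these networks every line lies on a cycle of at most eight lines, so $h$ and $\gamma$ are polynomial in $n$. For regular controllers, the busiest-line bound of Theorem 5 must therefore grow at least as a power of $\gamma h$. The next theorem shows the same for $1/\varepsilon$.

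**Theorem 9 (Exact optimality does not scale).** There are arbitrarily large networks with identical lines, quadratic costs and $\gamma\le2$ for the $N-1$ list, together with numbers $\varepsilon\to0$, that have the following property. Every regular $(1+\varepsilon)$-secure controller exchanges at least $\max(m^{1/7},\varepsilon^{-1/3})$ signals on some line. In particular, so does every regular 1-secure controller.

*Proof.* Take $\delta=1/100$ and $b=H/(H+1)$. Put $s=\kappa/H$ and $W=\lceil5/s\rceil$. Every line will have susceptance $H/2$ and rating 1. A *double line* consists of two such lines in parallel.

Realize each tie and root line of the core by a double line, and each unit line by a chain of $H$ double lines. Build each branch from two stages.

- From $u_j$ to a middle bus, place a key line in parallel with a bundle of $W$ chains, each of $2W$ double lines. This bundle has susceptance $H/2$.
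- From the middle bus to $v_j$, place a bundle of $W$ chains, each of $HW$ double lines. This bundle has susceptance 1.

The branch has susceptance $b$. Every line is in parallel with a subnetwork of equal susceptance, so $\gamma\le2$.

Name the key lines $f_j$ and $e_j$ as before. When a key line fails, its flow splits between two routes. One is the first bundle, of reactance $2/H$. The other passes through the rest of the network and the second bundle, and by Lemma 7 its reactance lies in $[1,2]$. The fraction taking the second route lies in $[2/(3H),2/H]$.

A key line carries half of the flow through its intact branch. Lemma 7 therefore gives

$$s_j:=K_{e_jf_j}\in[0.33s,\,1.01s],$$

and $|K_{e_lg}|\le0.03s$ for every key line $g\notin\{e_l,f_l\}$.

Let $\theta(\xi)$ vanish outside the interiors of the branches and be linear along each bundle chain. Choose its values at the middle buses so that

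$$P_{f_j}=\frac{1+\xi_j}4,\qquad P_{e_j}=1-\frac s{10}-s_j\frac{1+\xi_j}4.$$

Each bundle line carries at most $1/(2W)\le s/10$, so its outage changes every flow by at most $s/10$. With the bounds on $K$, this keeps every $e_l$ within its rating after any outage.

A key outage changes the flow on any other $f_l$ by at most $2/H$. It changes the flow on each half of a double line by at most $1/2$. These lines therefore also stay within their ratings, and $P(\xi,\xi)\in\mathcal S$.

If $\xi_j=1$ and $\xi'_j=-1$, the outage of $f_j$ in $P(\xi,\xi')$ leaves $1-s/10+s_j/2>1+s/20$ on $e_j$. Put $\varepsilon=s/20$ and divide all phases by $1+\varepsilon$. By Lemma 6, one of the $4w$ ties carries at least $N/(4w)$ signals. Finally,

$$\varepsilon=\Theta(N^{-2}\log^{-3}N),\qquad m=O(NHW^2)=O(N^6\log^7N).$$

So $N/(4w)$ exceeds both $m^{1/7}$ and $\varepsilon^{-1/3}$ for large $N$. ∎

**Remark 1.** A controller that scans the contingencies in turn never has constant signals, so Definition 1 does not cover it. Splicing still limits its speed if flows follow loads instantly. Consider a deterministic clocked controller that sends $J$ bits per line per round. Suppose that, from every internal state, it meets the security and cost conditions from round $T$ onward. Two settled runs for distinct $\xi\in\{\pm1\}^N$ cannot have the same tie traffic for $T$ rounds, since one of their splices would still be insecure in round $T$. On the networks of Theorem 8(b), this gives $JT=\Omega(n/\log n)$.

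## VII. Framework Extensions

### A. Inter-area Flow Constraints

Suppose that the buses are partitioned into connected areas $\mathcal N_a$ with scheduled exports $\hat P_a$. Give each line inside an area a free variable $\psi_g$, and set $\psi_g=0$ on the other lines. The virtual flows meet the schedules exactly when some $\psi$ satisfies

$$(L\phi-C\psi)_i=\hat P_a/|\mathcal N_a|\qquad\text{for all }a\text{ and }i\in\mathcal N_a.$$

Adding these rows to $A$ costs at most three more signals per line, and the proof of Theorem 1 is unchanged. Up to these extra signals, Theorems 5 and 8(a) therefore hold with the schedules added to Problem 1.

### B. Emergency Ratings

Suppose that a line may carry $\beta\bar P_e$ after an outage, for a fixed $\beta\ge1$. The threshold in Theorem 8 then becomes $1+2/\beta$.

For the upper bound, replace 2 by $1+\beta$ in the definition of $R_f$. The limits $R/\alpha$ then give post-outage flows of at most $(2+\beta)\bar P_e/\alpha$.

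For the lower bound, take $P_{f_j}=(1+\beta)\xi_j/\kappa$ and raise the large ratings to $2(1+\beta)/\kappa$. Every entry of the table becomes at most $\beta(1+4\delta)$, while the spliced flow is at least $2+\beta-(1+\beta)\delta$. The ratio tends to $1+2/\beta$ as $\delta\to0$.

## VIII. Concluding remarks

On networks with bounded spread and weakening factor, distributed load control can restore the frequency and enforce $N-k$ security, for fixed $k$, with total communication linear in the number of lines. The price is a fixed rating margin, which can be as small as desired. On arbitrary networks, no regular controller with $o(n/\log n)$ signals on every line improves the worst-case factor 3 that derating gives for $N-1$ security.

These are steady-state guarantees for the linearized model, and they exclude outages that cause islanding. The constraints and routes are computed offline. The constants are large, the lower-bound networks are artificial, and we have run no simulations. We have not determined the best exponent of $1/\varepsilon$. We also do not know whether the $\log m$ term in Theorem 5 is needed, or whether bounded spread suffices without a bound on $\gamma$.

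## Appendix: Proofs of Lemmas

### A. Proof of Lemma 2

Let $V$ have columns $(L^\dagger)^{1/2}a_f$ for $f\in F$. Since $L-L^F\preceq(1-1/\gamma)L$, we have $\|V\|^2\le1-1/\gamma$. Hence $Q_{FF}=I-V^TV\succeq I/\gamma$.

Let $z'=z-Q_{\mathcal EF}Q_{FF}^{-1}z_F$, which vanishes on $F$. Since $CB^{1/2}Q=0$, the flow $B^{1/2}z'$ has the same injections as $P$. Outside $F$ it agrees with $B^{1/2}(z+\Pi_{\mathcal EF}Q_{FF}^{-1}z_F)$, which lies in $\mathcal K$. These properties characterize $P^F$. ∎

### B. Proof of Lemma 3

For a retained pair, $F\cup\{e\}$ is the set visited by a walk of $2k$ steps from $e$ in the coupling graph, with pauses allowed. By (6), each step has at most $1+\Lambda/4\le\Lambda$ choices. This proves the count. The inclusion $\mathcal S/(1+\varepsilon)\subseteq\mathcal R$ is immediate.

Let $P\in\mathcal R$, $F\in\mathcal F$ and $e\notin F$. Let $F'\cup\{e\}$ be the coupling component of $e$ within $F\cup\{e\}$, and put $F''=F\setminus F'$. Then $(e,F')$ is retained, and we may assume $F''\neq\emptyset$.

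Write $z=B^{-1/2}P$ and $z^F=B^{-1/2}P^F$. Define $t=Q_{FF}^{-1}z_F$ and the row vector $v=Q_{eF'}Q_{F'F'}^{-1}$. Substituting $t_{F'}=Q_{F'F'}^{-1}(z_{F'}-Q_{F'F''}t_{F''})$ in Lemma 2 gives

$$z_e^F-z_e^{F'}=(vQ_{F'F''}-Q_{eF''})\,t_{F''}.$$

We bound the three factors in turn.

- Since $Q\succeq0$, we have $vQ_{F'F'}v^T\le Q_{ee}\le1$. Hence $\|(v,-1)\|\le\sqrt{2\gamma}$.
- The block of $Q$ with rows $F'\cup\{e\}$ and columns $F''$ has at most $k$ rows and columns, with entries of magnitude at most $\eta$. Its norm is at most $k\eta$.
- Lemma 2 gives $\|t\|\le\gamma\sqrt k\,\|z\|_\infty$.

The constraints with $F=\emptyset$ imply $\sqrt{B_e}\,\|z\|_\infty\le h^{3/2}\bar P_e/(1+\varepsilon)$. Therefore

$$|P_e^F-P_e^{F'}|\le\sqrt2\,(k\gamma h)^{3/2}\eta\,\frac{\bar P_e}{1+\varepsilon}\le\frac{\varepsilon\bar P_e}{1+\varepsilon}.$$

Adding the retained constraint for $(e,F')$ gives $|P_e^F|\le\bar P_e$. ∎

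### C. Proof of Lemma 6

For the disturbance $CP(\xi,\xi)$, the optimum over $\mathcal S/\alpha$ is zero. Every equilibrium therefore has $d=0$, $\omega=0$ and $P=P(\xi,\xi)$.

Suppose that an equilibrium for $\xi$ and one for $\xi'$ have the same tie signals. Combine the states and signals of the first on side A with those of the second on side B. Under the disturbance $CP(\xi,\xi')$, every bus sees exactly the inputs it saw before. The combination is thus an equilibrium, so $P(\xi,\xi')\in\mathcal S$. Likewise $P(\xi',\xi)\in\mathcal S$.

By condition 2, this is impossible when $\|\xi-\xi'\|_\infty=2$. Applying this to the vertices of the cube gives $2^N$ distinct values.

Now suppose that the controller is regular and that the ties carry at most $N-1$ signals. On the boundary of the cube, regularity gives nonempty convex sets $\mathcal M(\xi)\subset\mathbb R^{N-1}$ of equilibrium tie signals, with a compact graph. By Cellina's approximation theorem [19], such a correspondence admits continuous maps whose graphs lie in any prescribed neighborhood of its own graph.

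By the Borsuk–Ulam theorem, each of these maps takes equal values at some pair of antipodal points. Passing to a convergent subsequence gives a boundary point $\xi$ with $\mathcal M(\xi)\cap\mathcal M(-\xi)\ne\emptyset$. Since $\|2\xi\|_\infty=2$, this is a contradiction. ∎

### D. Proof of Lemma 7

Replace each remaining branch by a line of susceptance $b$, and give the root phase zero. No line carries more than one unit, so all hub phases have magnitude at most $2/H$. By the maximum principle, so do the terminal phases of all cells other than the opened one. Each line from such a terminal to a hub carries at most $4/H$.

The phase of $u_j$ is $1/w$ plus the average phase of its hubs. The phase of $v_j$ is $-1/w$ plus the corresponding average. This proves the first claim. It also shows that each line at $u_j$ delivers $1/w$ to its hub, and each line at $v_j$ delivers $-1/w$, up to errors of $4/H$.

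Let $I^A$ and $I^B$ be the total inflows from cells into the two hubs labeled $(t,\pm)$. Each hub has $N$ cell lines. Up to errors of $4N/H$, the inflow is therefore $\pm\sigma_{jt}/w$ on the side of the opened cell and zero on the other side.

The tie carries $I^B$ and the root line carries $I^A+I^B$. So the hub on side B satisfies $H\theta_{(t,\pm)}=I^A+2I^B$. This differs from $\pm\nu\sigma_{jt}/w$ by at most $12N/H\le\delta/w$.

Subtracting the balance equations at $u_l$ and $v_l$ gives

$$(w+2b)(\theta_{u_l}-\theta_{v_l})=\sum_t\sigma_{lt}\big(\theta_{(t,+)}-\theta_{(t,-)}\big).$$

The right side is within $2\delta/H$ of $2\nu\sigma_j^T\sigma_l/(wH)$. Multiplying by $b/(w+2b)$ proves the second claim. ∎
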